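# Optimal Scan Time for Memristive Gain Control of Drifting Companion-Form Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memristive gain needs a positive time $T$, the scan time, to cross its range. We ask how large $T$ may be when the gain must stabilize an uncertain time-varying plant in companion form. The frozen plants are assumed to share a quadratic Lyapunov function, each with its own gain. Let $\alpha$ be the certified decay rate, $\delta$ a bound on the drift of the coefficients, and $\theta$ a bound on the range of the loop gain. Reflective gain space search is known to work for $T$ of order $\alpha^2/(\delta\theta)$. For fixed order $N\ge2$, a fixed and sufficiently large bound on the data, $\theta\le1\le\delta\le\infty$ and small $T$, we prove that the unavoidable worst-case loss of decay rate has order $T^2\min\{\theta,\delta T\}$. For small $\alpha/\theta$, the best worst-case scan time therefore has order $\max\{(\alpha/\theta)^{1/2},(\alpha/\delta)^{1/3}\}$. An explicit controller attains this order, and no causal controller improves on it, even if told the current plant.

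## I. Introduction

A memristor stores a feedback gain as a resistance, and changing that gain means moving charge. Saha, Pasumarthy and Khatavkar [1] designed a gain circuit on this principle, together with an adaptive law called Reflective Gain Space Search (RGS). RGS sweeps the gain back and forth until a Lyapunov function decreases. Their stability theorem has two hypotheses. Condition [C1] asks for a common quadratic Lyapunov function. Condition [C2] limits the scan time to order $\alpha^2/(\delta\theta)$.

Two other lines of work bear on the scan time. **1) Switched gains.** Choosing an extreme gain from the sign of a switching function is classical in variable structure control [2] and in Lyapunov min-max design [3]. Imperfect switching is usually handled by a boundary layer [4], [5]. In the present setting, a pointwise boundary layer estimate gives a loss of decay rate that is first order in $T$, and so certifies a scan time of order $\alpha/\theta$. Second order sliding accuracy is known [6], [7], but it relies on smooth uncertainty. **2) Games with rate limits.** Differential games with Lipschitz controls, and their limits as the Lipschitz bound grows, were studied in [8]. Convergence rates for related singular perturbations appear in [9]. We know of no earlier sharp bound on the scan time.

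**Why does the scan time matter?** If a charge $Q$ takes the memristor across its range, the programming current is $Q/T$. The example in [1], whose drift is deliberately fast, has $Q=83\,\mu$C and $T=10^{-7}$ s. This corresponds to $830$ A. One would like to know how much of such a demand is due to the algorithm and how much to the plant.

We settle the dependence on $\alpha$, $\theta$ and $\delta$. Under the assumptions of Section II with a large enough data bound, for $\theta\le1\le\delta$ and small $\alpha/\theta$, the largest scan time that suffices for every family of plants is

$$T^*\asymp\max\left\{(\alpha/\theta)^{1/2},\ (\alpha/\delta)^{1/3}\right\}.\tag{1}$$

The main difficulty is to obtain a second order loss when the coefficients are merely measurable. We displace the boundary layer to the side of the switching surface on which chattering dissipates energy. We then show that the cost of changing sides is second order, uniformly as $\alpha\to0$.

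Section II fixes the model. Section III constructs and analyzes the controller. Section IV proves the matching lower bound. Section V shows by an example that RGS itself cannot attain (1).

## II. Preliminaries

In the circuit of [1], $\dot K$ is proportional to a bounded control voltage, and a charge saturator confines the gain $K$. Thus

$$k_m\le K(t)\le k_M,\qquad |\dot K|\le\Delta/T,\qquad \Delta=k_M-k_m>0.\tag{2}$$

The plant has order $N\ge2$ and state $x_i=y^{(i-1)}$, and obeys

$$y^{(N)}=\sum_{i=1}^Na_i(t)x_i+b(t)u,\qquad u=-K(t)y.\tag{3}$$

We write (3) as $\dot x=A_K(t)x$, where $A_K=A-BKC$ is a companion matrix. A *family* consists of a compact set $\mathcal L$ of pairs $(A,B)$, a gain range, and a symmetric matrix $P$. Put $E=x^TPx$ and fix $M\ge1$.

*Assumptions:*

1. (Bounded data.) We have $I\preceq P\preceq MI$, and $\|A_K\|\le M$ for all plants in $\mathcal L$ and all gains in the range. The extreme values of $b$ on $\mathcal L$ satisfy $0<b_l\le b_u\le Mb_l$.
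2. (Margin.) Each plant in $\mathcal L$ has a gain $K_*$ in the range with $A_{K_*}^TP+PA_{K_*}\preceq-\alpha P$.
3. (Loop gain range.) We have $b_u\Delta\le\theta$.

Let $\mathfrak F(\alpha,\theta)$ be the class of such families. Assumption 2 is [C1], up to a factor $M$ in the margin. Condition [C2] reads

$$T<\frac{\lambda_m(P)\,\alpha^2(1-\gamma^2)}{8\delta\max(\lambda_M^{\mathcal L},0)}.$$

Here $\lambda_m(P)$ is the least eigenvalue of $P$, $\gamma$ is a hysteresis parameter, and $\lambda_M^{\mathcal L}$ is the largest eigenvalue of any $A_K^TP+PA_K$. The last quantity is at most of order $\theta$.

A *$\delta$-trajectory* is a path in $\mathcal L$ for which $t\mapsto A_K(t)$ is $\delta$-Lipschitz for each fixed $K$ in the range. For $\delta=\infty$ we require only measurability. A *controller with scan time $T$* produces a gain satisfying (2), whose restriction to $[0,t]$ depends only on $x(0)$ and on the plant over $[0,t]$.

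*Notations:* The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $N$ and $M$. We write $\operatorname{clip}(a;r)=\max\{-r,\min\{a,r\}\}$. Differential relations hold almost everywhere.

*Remark 1 (Removing the margin):* Let $0\le\alpha\le1$. The function $e^{\alpha t/2}y$ and its first $N-1$ derivatives form a vector $e^{\alpha t/2}Wx$. The matrix $W$ is lower triangular with unit diagonal, and $W^{\pm1}$ are bounded in terms of $N$. The new system matrix $WA_KW^{-1}+\frac\alpha2I$ is again a companion matrix, with the same $b$. It satisfies Assumption 2 with margin zero for a multiple of $W^{-T}PW^{-1}$. This substitution is reversible and changes $M$ and $\delta$ by factors depending only on $N$. Hence it suffices to prove Theorems 1 and 2 for $\alpha=0$.

## III. Control Strategy

Until the statement of Theorem 1 we take $\alpha=0$, $\delta\ge1$, $x(0)\ne0$ and $\theta=b_u\Delta$. Note that $\theta\le2M$.

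### A. Energy Balance

Use the inner product $\langle x,x'\rangle=x^TPx'$, with norm $|x|=\sqrt E$ and adjoint $\dagger$. Let $\beta=e_N/|e_N|$, and let $\Pi$ be the orthogonal projection onto $\beta^\perp$. Write

$$\sigma=\langle\beta,x\rangle,\qquad z=\Pi x,\qquad E=|z|^2+\sigma^2.$$

Every $A_K$ differs from the shift matrix $S$ only in its last row, so $\Pi A_K=\Pi S$. With $Z=\Pi S|_{\beta^\perp}$ and $d=\Pi S\beta$, this gives

$$\dot z=Zz+d\sigma.\tag{4}$$

Define

$$f=-\langle d,z\rangle,\qquad v=\dot\sigma-f.$$

Both $\sigma$ and $f$ are linear functions of $x$ determined by $P$ alone.

For the analysis, let $K_*(t)$ be the least gain allowed by Assumption 2 at time $t$. It is measurable. Set

$$F=A_{K_*},\qquad H=-(F+F^\dagger)\succeq0,\qquad \nu=|e_N|\,b\,(K_*-K)\,y.$$

Then $\dot x=Fx+\beta\nu$, and therefore

$$\dot E=-\langle Hx,x\rangle+2\sigma\nu.\tag{5}$$

From (4) we also have

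$$\dot E=-\langle Hz,z\rangle-2\sigma f+\tfrac{d}{dt}\sigma^2=-\langle Hz,z\rangle+2\sigma v.\tag{6}$$

Since $\langle\beta,Fz\rangle=f-\langle\beta,Hz\rangle$, we obtain

$$v=\nu-\langle\beta,Hz\rangle-\tfrac12\sigma\langle\beta,H\beta\rangle.$$

Let $D=\min\{\langle Hx,x\rangle,\langle Hz,z\rangle\}$. We have $|H\xi|^2\lesssim\langle H\xi,\xi\rangle$ for every $\xi$, and $Hz=Hx-\sigma H\beta$. Hence there is $\kappa=\kappa(N,M)$ such that

$$|\dot\sigma-f-\nu|\le\kappa\big(|\sigma|+\sqrt D\big).\tag{7}$$

### B. Biased Relay with Tracking

By (5), an infinitely fast gain should be $k_M$ when $y\sigma>0$ and $k_m$ when $y\sigma<0$. A slow gain leaves a layer near $\sigma=0$ in which it may be wrong. By (6), the harmful term there is $-2\sigma f$, apart from an exact derivative. We therefore place the layer where $\sigma$ has the sign of $f$.

For large constants $\lambda$ and $\Lambda$, set

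$$w=\min\{2\theta,\Lambda\delta T\},\qquad\eta=\lambda T,$$

$$\chi=w\operatorname{clip}(f;\eta|x|),\qquad s=\sigma-\chi.$$

The controller works as follows.

1. **Relay Mode.** On entry, and every $T$ time units afterwards, read $ys$. Until the next reading, move $K$ at full speed towards $k_M$ if $ys\ge0$ and towards $k_m$ otherwise. Stop at the end of the range.
2. **Tracking Mode.** Let $K^\circ(t)$ be the gain in the range that minimizes $|v|$ for the current state and plant. Move $K$ at full speed to $K^\circ$, and then follow it. Since $v$ is affine in $K$ with slope $-|e_N|by$, this is the saturated sliding motion of $\dot K=(\Delta/T)\operatorname{sgn}(yv)$.
3. **Mode changes.** Pass to Tracking Mode when $\theta|y|$ rises to $w|x|$. Pass to Relay Mode when it falls to $w|x|/2$. Start in Relay Mode exactly when $\theta|y(0)|<w|x(0)|$.

Like RGS, this law measures $y$ and its first $N$ derivatives, and is not told the plant coefficients. Lemma 4 shows that $K^\circ$ is slow enough to follow. If $w=2\theta$, Tracking Mode never occurs, because $|y|\le|x|$.

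Relay Mode has two properties that follow directly from the definition.

**[R1]** We have $|\nu|\lesssim w|x|$.

**[R2]** Suppose Relay Mode is active and $ys\ne0$ throughout $[t-2T,t]$. Then $K(t)$ is the end of the range selected by the sign of $ys$. In particular, $s(t)\nu(t)\le0$.

### C. Stability Analysis

We fix constants in the order $\tau_0,\lambda,L,\Lambda,T_0$, each depending only on $N$, $M$ and its predecessors. The constants $\tau_0$ and $T_0$ are small, and the others are large. We assume $T\le T_0$, so that $\eta\le1$ and $4LT\le\tau_0$. Implied constants in the lemmas do not depend on $L$ or $\Lambda$. We take $\tau_0$ so small that $|x|$ varies by a factor of at most $1.1$ on intervals of length $2\tau_0$.

The first lemma limits how often the layer must change sides.

**Lemma 1.** *On an interval of length at most $\tau_0$, let $\hat\sigma$ and $\hat z$ be absolutely continuous, with $\dot{\hat z}=Z\hat z+d\hat\sigma$. For $\ell\in\mathbb R$ put $\Phi=-\langle d,\hat z\rangle-\ell$, and suppose that*

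$$\tfrac d{dt}|\hat\sigma|\le|\Phi|+\kappa|\hat\sigma|.$$

*If $t_1<\dots<t_m$ are zeros of $\hat\sigma$ with $\Phi(t_i)\Phi(t_{i+1})<0$ for all $i<m$, then $m\le10^{6N}$.*

*Proof:* See the Appendix.

**Lemma 2.** *An interval of length $2\tau_0$ contains at most $N-1$ zeros of $y$ and $O(1)$ mode changes. Each mode change is at distance $\gtrsim\Lambda T$ from every other mode change and from every zero of $y$.*

*Proof:* Normalize $|x|=1$ at one point of the interval. Some $y^{(j)}$ with $j<N$ has size $\gtrsim1$ there. For small $\tau_0$, it keeps its sign and varies by a factor of at most $1.1$.

Between successive mode changes, $|y|$ alternately rises and falls by a factor of at least $2/1.1$. If $j=0$, there is therefore no zero and at most one mode change. If $j\ge1$, Rolle's theorem gives at most $j$ zeros of $y$ and $j-1$ zeros of $\dot y$. Then $|y|$ has at most $2N$ monotone pieces, which bounds the number of mode changes.

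Finally, $\theta|y|/|x|$ is $O(1)$-Lipschitz, and mode changes occur only if $w=\Lambda\delta T\ge\Lambda T$. This gives the separation. ∎

**Lemma 3 (Relay Mode).** *Let $J=[t_0,t_1]$ have length at most $\tau_0$, with $|x(t_0)|=1$. Suppose Relay Mode is active on $[t_0-2T,t_1]$. Let $Y$ be the set of $t\in J$ such that $y$ has a zero in $[t-2T,t]$. Then*

$$E(t_1)-E(t_0)\le O(wT^2)+2\int_Y|\sigma\nu|.$$

*Proof:* Put

$$h=w\eta|x|,\qquad\mathcal D=\int_JD,\qquad G=T+\sqrt{\mathcal D}.$$

Define the layer $\mathcal B=\{t\in J:|s|\le h\}$. Let $U$ consist of those $t\in J\setminus\mathcal B$ for which $s$ has a zero in $[t-2T,t]$.

Since $|\chi|\le h$, outside $\mathcal B$ the functions $\sigma$ and $s$ have the same sign, and $|\sigma|\le2|s|$. By [R2],

$$\sigma\nu\le0\quad\text{on }J\setminus(\mathcal B\cup U\cup Y).\tag{8}$$

**Step 1** (Late switching): We have $|\dot\chi|\lesssim w$ and $|\sigma|\lesssim|s|+w$. By (7) and [R1], we may write

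$$\dot s=f+\kappa_1(t)s+\varepsilon(t),\qquad|\kappa_1|\lesssim1,\qquad|\varepsilon|\lesssim w+\sqrt D.$$

With $\omega=\exp(-\int\kappa_1)\asymp1$, this becomes $\frac d{dt}(\omega s)=\omega(f+\varepsilon)$.

Let $(t',t'')$ be a component of $\{s\ne0\}$ with both ends in $J$. The integral of $\omega(f+\varepsilon)$ over it vanishes. Since $f$ is $O(1)$-Lipschitz,

$$\max_{[t',t'']}|f|\lesssim(t''-t')+w+\frac1{t''-t'}\int_{t'}^{t''}\sqrt D.$$

For $t\in U\cap(t',t'')$ we have $t-t'\le\min\{2T,t''-t'\}$. Integrating from $t'$ to $t$ gives

$$|s(t)|\lesssim T(t''-t')+Tw+\int_{t'}^{t''}\sqrt D.\tag{9}$$

The constant in (9) is independent of $\lambda$, because only $\eta\le1$ was used. On $U$ we have $|s|>0.9\lambda wT$. Fix $\lambda$ so large that the term $Tw$ can be absorbed into the left side.

Now integrate (9) over $U\cap(t',t'')$, which has measure at most $2T$, and sum over the components. At most two further components meet $J$. Each contributes $O(T^2)$, since $|s|\lesssim T$ on $U$. Hence

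$$\int_U|s|\lesssim TG,\qquad w\operatorname{meas}(U)\lesssim G.\tag{10}$$

The second bound follows from the first and from $|s|\gtrsim wT$ on $U$.

**Step 2** (Changes of side): Call a component $(t_i',t_i'')$ of $J\setminus\mathcal B$ a *gap* if both its ends lie in $\mathcal B$. We claim that

$$\sum_i|\sigma(t_i'')-\sigma(t_i')|\lesssim wG.\tag{11}$$

Let $r=\kappa\sqrt D+|\nu|\mathbf 1_{U\cup Y}$. By (7) and (8),

$$\tfrac d{dt}|\sigma|\le|f|+\kappa|\sigma|+r\quad\text{outside }\mathcal B.$$

Lemma 2 gives $\operatorname{meas}(Y)\le2NT$. With (10), this yields $\int_Jr\lesssim G$.

We remove the term $r$ by trimming $\sigma$. For a constant $\kappa_2\ge0$, define

$$\dot\rho=\kappa_2\rho+r,\qquad\rho(t_0)=3(1+w)\eta,\qquad\hat\sigma=\sigma-\operatorname{clip}(\sigma;\rho).$$

On $\mathcal B$ we have $|\sigma|\le2h\le\rho$, so $\hat\sigma=0$ there.

Let $\dot{\hat z}=Z\hat z+d\hat\sigma$ with $\hat z(t_0)=z(t_0)$, and put $\hat f=-\langle d,\hat z\rangle$. The function $\rho$ is nondecreasing and $|\sigma-\hat\sigma|\le\rho$. So (4) gives

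$$|f-\hat f|+\big|\tfrac d{dt}(f-\hat f)\big|\lesssim\rho,\tag{12}$$

with a constant independent of $\kappa_2$.

Fix $\kappa_2$ large, and let $|\ell|\le2\eta$, so that $|\ell|\le\rho$. Wherever $\hat\sigma\ne0$,

$$\tfrac d{dt}|\hat\sigma|\le|f|+\kappa|\sigma|-\kappa_2\rho\le|\hat f-\ell|+\kappa|\hat\sigma|.$$

On $\{\hat\sigma=0\}$ the derivative vanishes almost everywhere. Thus Lemma 1 applies for each such $\ell$. Moreover, $\rho\lesssim G$ on $J$.

If $\ell$ lies strictly between $\hat f(t_i')$ and $\hat f(t_i'')$ for $m$ gaps, then $\hat f-\ell$ alternates in sign on $m+1$ of their endpoints. Hence $m<10^{6N}$. Integrating this count over $|\ell|\le2\eta$, as in Banach's indicatrix formula, gives

$$\sum_i\big|\operatorname{clip}(\hat f(t_i'');2\eta)-\operatorname{clip}(\hat f(t_i');2\eta)\big|\lesssim\eta.$$

By (12), the same sum with $f$ in place of $\hat f$ is $O(G)$.

Now $\chi=w\operatorname{clip}(\operatorname{clip}(f;2\eta);\eta|x|)$, and clipping is $1$-Lipschitz in each argument. So the absolute increments of $\chi$ over the gaps sum to $O(wG)$, and so do those of $h$. At the two ends of a gap, either $\sigma=\chi+h$ at both or $\sigma=\chi-h$ at both. This proves (11).

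**Step 3** (Energy): Suppose $\mathcal B$ is nonempty. The integral of $\frac d{dt}\sigma^2$ over $\mathcal B$ is its integral over $[\min\mathcal B,\max\mathcal B]$ minus its integrals over the gaps. Since $|\sigma|\lesssim wT$ on $\mathcal B$, (11) gives

$$\int_{\mathcal B}\tfrac d{dt}\sigma^2\lesssim w^2TG.$$

This also holds if $\mathcal B$ is empty.

At a point of $\mathcal B$ with $|f|\ge\eta|x|$, we have $\chi=h\operatorname{sgn}f$, and hence $\sigma f\ge0$. At the other points of $\mathcal B$, we have $|\sigma f|\lesssim wT^2$.

Use (6) on $\mathcal B$, and use (5), (8), (10) and [R1] on its complement. Since $w\le4M$,

$$E(t_1)-E(t_0)\le-\mathcal D+O\big(wT^2+wT\sqrt{\mathcal D}\big)+2\int_Y|\sigma\nu|.$$

Maximizing the right side over $\mathcal D\ge0$ proves the lemma. ∎

**Lemma 4 (Tracking Mode).** *Once Tracking Mode has been active for time $2T$, we have $K=K^\circ$ and $\dot E\le0$. If the mode changes at $t_0\ge1$, then*

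$$E(t_0+2T)\le(1+O(wT^2))E(t_0).$$

*Proof:* Here $w=\Lambda\delta T$. We first show that the gain $K^\circ$ makes $\dot E\le0$. If $\sigma v\le0$ at $K^\circ$, this follows from (6). Otherwise $v$ has one sign on the whole gain range, and $K^\circ$ minimizes $\sigma v$. By (6), it then does at least as well as $K_*$.

For fixed $K$, we have $|\partial_tv|\lesssim\delta|x|$ along the solution, because $\delta\ge1$. The gain $K^\circ$ is the projection onto the range of the zero of $K\mapsto v$. Therefore, wherever $\theta|y|\ge w|x|/4$,

$$|\dot K^\circ|\lesssim\frac{\delta|x|}{b|y|}\lesssim\frac{\delta\Delta}w=\frac{\Delta}{\Lambda T}.$$

For large $\Lambda$ this gives $|\dot K^\circ|\le\Delta/(2T)$. So $K$ reaches $K^\circ$ within time $2T$ and can follow it.

Now consider a mode change at $t_0$, and normalize $|x(t_0)|=1$. By Lemma 2, for large $\Lambda$ the window $|t-t_0|\le2T$ contains no other mode change. On this window, $w|x|/4\le\theta|y|\lesssim w$, and so $|\nu|\lesssim w$.

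If $|\sigma|\le w\eta|x|$ somewhere in the window, then $|\sigma|\lesssim T$ throughout it. The claim follows from (5).

Otherwise $y\sigma$ and $ys$ have the same constant sign. The end $K^e$ of the range selected by this sign minimizes $\dot E$. On entering Tracking Mode, $K$ starts at $K^e$ by [R2] and moves to $K^\circ$. On entering Relay Mode, $K$ starts at $K^\circ$ and moves towards $K^e$ faster than $K^\circ$ can. In both cases $K$ stays between $K^e$ and $K^\circ$ on $[t_0,t_0+2T]$. Since $\dot E$ is affine in $K$, it is nonpositive there. ∎

It remains to treat the zeros of $y$, where the gain must jump between the ends of its range. The next lemma shows that any large loss there is repaid nearby.

**Lemma 5 (Output zeros).** *Let $t_0\ge1$, $y(t_0)=0$ and $|x(t_0)|=1$. Put $\Gamma=\theta|\sigma(t_0)\dot y(t_0)|$.*

1. *If $\Gamma<w$ (a weak zero), then $\int_{t_0}^{t_0+2T}|\sigma\nu|\lesssim wT^2$.*
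2. *If $\Gamma\ge w$ (a strong zero), then the window $|t-t_0|\le2LT$ lies in Relay Mode and contains no other zero of $y$. Moreover, $E(t_0+LT)\le E(t_0-LT)$.*

*Proof:* Write $\sigma_0=\sigma(t_0)$ and $\dot y_0=\dot y(t_0)$. The integral in the first part is at most a constant times

$$\theta(|\sigma_0|+T)(|\dot y_0|+T)T^2\lesssim(\Gamma+\theta T)T^2.$$

Since $\theta T\lesssim w$, the first part follows.

For a strong zero, $w\le\Gamma\le\theta$, so $w=\Lambda\delta T$. Also

$$\theta|\sigma_0|\ge\Gamma\ge\Lambda\delta T,\qquad\theta|\dot y_0|\ge\Lambda\delta T.\tag{13}$$

Take $\Lambda$ large compared with $L$. On the window, $\theta|y|<w|x|/2$, so Relay Mode is active. By (13), the ratios $\sigma/\sigma_0$, $s/\sigma_0$ and $\dot y/\dot y_0$ all lie in $[1/2,2]$ there. In particular, $y$ has no other zero.

On $[t_0,t_0+2T]$, (5) bounds the increase of $E$ by $O(\Gamma T^2)$. On the rest of $[t_0-LT,t_0+LT]$, [R2] gives

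$$-\dot E=\langle Hx,x\rangle+2|\sigma\nu|.$$

Fix $\tau\in(2T,LT]$, and mark values at $t_0\pm\tau$ by $\pm$. We claim that

$$-\dot E_+-\dot E_-\gtrsim\Gamma\tau.\tag{14}$$

The gains $K_+$ and $K_-$ are opposite ends of the range. If $|K_*^+-K_*^-|\le\Delta/2$, then $|K-K_*|\ge\Delta/4$ at one of the two times. At that time $|\sigma\nu|\gtrsim\Gamma\tau$, which proves (14).

Suppose instead that $|K_*^+-K_*^-|>\Delta/2$. Let $n=P^{-1}e_1$, so that $y=\langle n,x\rangle$. Then $|n|\asymp1$, and $n\perp\beta$ because $N\ge2$. The drift bound gives

$$H_+x_+-H_-x_-=|e_N|\,b_+(K_*^+-K_*^-)(y_+\beta+\sigma_+n)+O(\delta\tau).$$

The main term has norm $\gtrsim\theta|\sigma_0|$. By (13), $\delta\tau\le(L/\Lambda)\theta|\sigma_0|$, so the error can be absorbed. Hence

$$\langle H_+x_+,x_+\rangle+\langle H_-x_-,x_-\rangle\gtrsim\theta^2\sigma_0^2\ge\Gamma\tau,$$

and (14) holds again.

Integrating (14) over $\tau$ gives a decrease $\gtrsim\Gamma(L^2-4)T^2$. For large $L$, this exceeds the increase on $[t_0,t_0+2T]$. ∎

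**Theorem 1.** *For $N\ge2$ and $M\ge1$ there are $c_1,T_0>0$ with the following property. Let $0\le\alpha\le1$, $\theta>0$, $1\le\delta\le\infty$ and $0<T\le T_0$. Every family in $\mathfrak F(\alpha,\theta)$ has a controller with scan time $T$ such that, along every $\delta$-trajectory,*

$$E(t)\le c_1E(0)\exp\Big(-\big[\alpha-c_1T^2\min\{\theta,\delta T\}\big]t\Big).$$

*Proof:* Apply Remark 1 and use the controller above. After time $1$, mark the interval $[t_0,t_0+2T]$ for each mode change, and the interval $[t_0-LT,t_0+LT]$ for each strong zero. By Lemmas 2 and 5, the marked intervals are disjoint, and there are $O(1)$ of them per unit time. Cut the remaining time at the multiples of $\tau_0$. In total there are $O(1)$ pieces per unit time.

Every piece that starts after time $2$ multiplies $E$ by at most $1+O(wT^2)$. For marked intervals and pieces in Tracking Mode, this follows from Lemmas 4 and 5. An unmarked piece in Relay Mode satisfies the hypothesis of Lemma 3. Only weak zeros contribute to its set $Y$, and there are at most $N-1$ of them. Lemma 5 bounds their contribution.

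The initial segment and the last incomplete piece cost a bounded factor, since $|\dot E|\lesssim E$. Finally, $w\le\Lambda\min\{\theta,\delta T\}$. ∎

*Remark 2:* For $\delta=\infty$ only Relay Mode is used. The controller then needs only samples of $x$, taken once per scan time.

## IV. Limit for All Causal Controllers

**Theorem 2.** *For $N\ge2$ there are $M_0,c_2>0$, depending only on $N$, with the following property. Let $M\ge M_0$, $0\le\alpha\le1$, $0<\theta\le1$, $0<\delta\le\infty$ and $0<T\le1/2$. There is a family in $\mathfrak F(\alpha,\theta)$ for which every controller with scan time $T$ admits an initial state and a $\delta$-trajectory with*

$$\liminf_{t\to\infty}\frac{\log E(t)}t\ge c_2T^2\min\{\theta,\delta T\}-\alpha.$$

*Proof:* By Remark 1, take $\alpha=0$.

**Step 1** (The family): Write $\partial=d/dt$, and set

$$\Omega=200N,\qquad\Delta=\frac{\min\{\theta,\delta T\}}{100\,\Omega^{N-2}}.$$

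Consider

$$(\partial^2+1)(1+\partial/\Omega)^{N-2}y=(a(t)-K)y,\qquad a,K\in[1,1+\Delta].\tag{15}$$

Here $b=\Omega^{N-2}$, so Assumption 3 holds. The choice $K_*=a$ gives the same closed loop for every plant. Its roots $\pm i$ are simple, and all its other roots equal $-\Omega$. So there is a matrix $P$, depending only on $N$, for which Assumption 2 holds with margin zero. Assumption 1 holds for a suitable $M_0$.

**Step 2** (The oscillation persists): For $0\le j\le N-2$, let

$$Y_j=(1+\partial/\Omega)^{N-2-j}y,\qquad\zeta_j=\dot Y_j+iY_j,\qquad q_j=\zeta_j/\zeta_0.$$

Then

$$\dot\zeta_0=i\zeta_0+(a-K)y,\qquad\dot q_j=\Omega(q_{j-1}-q_j)-q_j\dot\zeta_0/\zeta_0\quad(j\ge1).$$

Start from the initial state of $y=\sin t$. Then $q_j(0)=(1+i/\Omega)^{-j}$, so $|q_j(0)-1|\le j/\Omega$.

The bounds $|q_j-1|\le j/(100N)$ persist for all choices of $a$ and $K$. Indeed, while they hold, $|y|\le1.01|\zeta_0|$ and $|\dot\zeta_0/\zeta_0-i|\le0.0101$. At the boundary of the $j$th bound, the derivative of $|q_j-1|$ is therefore at most $-2+1.03<0$.

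Write $\varphi=\arg\zeta_0$ and $g=2y\cos\varphi/|\zeta_0|$. Then

$$\tfrac d{dt}\log|\zeta_0|^2=(a-K)g.\tag{16}$$

Since $\dot y+iy=q_{N-2}\zeta_0$, the preceding bounds give

$$|\dot\varphi-1|\le0.011,\qquad|g-\sin2\varphi|\le0.02,\qquad|\dot g-2\cos2\varphi|\le0.1.$$

Thus $g$ changes sign at each of its zeros $0=t_0<t_1<\cdots$, and consecutive zeros are between $1$ and $2$ apart. Also

$$|t-t_j|\le|g(t)|\le3|t-t_j|\quad\text{for }|t-t_j|\le1/4.\tag{17}$$

**Step 3** (The drift): Let $a^\sharp$ equal $k_M$ where $g>0$ and $k_m$ where $g<0$. Start with $a(0)=k_m$. At each $t_j$, move $a$ linearly to the new value of $a^\sharp$ in time $T/10$, and then hold it.

This is a $\delta$-trajectory, since $10b\Delta/T\le\delta$. It is well defined against any causal controller. After each ramp, continue with constant $a$ to find the next zero; later changes of $a$ cannot alter the past.

We always have $(a^\sharp-K)g\ge0$. For $j\ge1$, the gain $K(t_j)$ is at distance at least $\Delta/2$ from the value of $a^\sharp$ on one side of $t_j$. By (2) and (17), that side contributes at least

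$$\int_0^{T/2}\tau\,\Delta\Big(\frac12-\frac\tau T\Big)\,d\tau=\frac{\Delta T^2}{48}$$

to the integral of $(a^\sharp-K)g$. Replacing $a^\sharp$ by $a$ costs at most

$$\int_0^{T/10}3\tau\,\Delta\Big(1-\frac{10\tau}T\Big)\,d\tau=\frac{\Delta T^2}{200}$$

per zero. The net gain per zero exceeds $\Delta T^2/64$. By (16), $|\zeta_0|^2$ grows with exponent at least $\Delta T^2/128$. Since $\zeta_0$ is a linear function of $x$, so does $E$. ∎

Let $T^*$ be the supremum of those $T$ for which every family in $\mathfrak F(\alpha,\theta)$ has a controller with scan time $T$ that drives every initial state to zero along every $\delta$-trajectory.

**Theorem 3.** *Let $N\ge2$ and $M\ge M_0$. There is $c_3=c_3(N,M)>0$ such that (1) holds whenever $0<\theta\le1\le\delta\le\infty$ and $0<\alpha\le c_3\theta$.*

*Proof:* The right side of (1) is the solution $\bar T$ of $T^2\min\{\theta,\delta T\}=\alpha$. It is small when $c_3$ is small. Theorem 1 gives stability when $T$ is a small constant multiple of $\bar T$. Theorem 2 gives a family that cannot be stabilized when $T$ is a large constant multiple of $\bar T$. The same family excludes all larger scan times, since (2) only becomes more restrictive. ∎

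## V. Example

We now show that a better analysis of RGS could not have given (1). The second order version of (15) with margin $\alpha$ is

$$\ddot y+\alpha\dot y+(1+\alpha^2/4)y=(a(t)-K)y,\qquad a,K\in[1,1+\theta],\tag{18}$$

where $0<\theta\le1/100$. Put $\zeta=\dot y+\alpha y/2+iy$, $E=|\zeta|^2$ and $\varphi=\arg\zeta$. Then

$$\dot E/E=-\alpha+\psi,\qquad\psi=(a-K)\sin2\varphi,\qquad|\dot\varphi-1|\le\theta.$$

RGS has parameters $0<\alpha'\le\alpha$ and $0\le\gamma<1$. It starts scanning at full speed when $\dot E/E$ rises to $-\gamma\alpha'$, and rests when $\dot E/E$ falls to $-\alpha'$. Its direction reverses only at the ends of the range [1].

**Proposition 1.** *For each $\gamma\in[0,1)$ there is $c_\gamma>0$ with the following property. If $T\le c_\gamma$ and $0<\alpha\le c_\gamma\theta T$, then RGS, applied to (18) with this $E$, diverges for some initial condition and some $40\alpha$-trajectory.*

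*Proof:* In terms of $\psi$, a scan starts at a level $\psi_1\in[(1-\gamma)\alpha,\alpha]$ and stops at a level $\psi_0\in[0,\psi_1)$. Let $k$ be the midpoint of the range. At each zero of $\sin2\varphi$, move $a$ linearly in time $1/10$ to $k\pm2\alpha$, using the new sign of $\sin2\varphi$.

Consider a quadrant on which $\sin2\varphi>0$. Suppose RGS enters it at rest, pointing down, with $K\in[k-2\alpha,k]$ and $a=k-2\alpha$. We start the system in this configuration.

Near the middle of the quadrant, $\psi>\alpha$ whenever $K\le k$. So a scan has started by then. At its start, $0<a-K\le4\alpha$, and hence $\sin2\varphi\ge(1-\gamma)/4$. For small $c_\gamma$, we have $\sin2\varphi\ge(1-\gamma)/8$ throughout the descent, and

$$\dot\psi\ge\frac{\theta(1-\gamma)}{8T}-3\theta>0.$$

The scan therefore continues to $k_m$. During the last $T/4$ of the descent, $a-K\ge\theta/8$. This contributes at least $(1-\gamma)\theta T/256$ to $\int\psi$.

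After reflecting, $K$ only rises in this quadrant. It passes $k$, because RGS cannot rest with $K\le k$ near the middle of the quadrant. It never passes $a$, because $\psi=0$ there. So the quadrant ends with RGS at rest, pointing up, and $K\in[k,k+2\alpha]$. This is the mirror image of the starting configuration, and the argument repeats.

Throughout, $\psi\ge-2\alpha$, and each quadrant lasts less than $2$. Thus $\log E$ gains at least $(1-\gamma)\theta T/256-6\alpha>0$ per quadrant. ∎

On (18), the order of [C2] is therefore sharp for RGS at $\delta=40\alpha$. For $\delta\ge1$ and small $\alpha/\theta$, RGS already fails at a scan time of order $\alpha/\theta$, while Theorem 1 allows order $\sqrt{\alpha/\theta}$.

*Remark 3:* The second order loss depends on the companion form. Consider instead

$$\dot\zeta=(-\alpha/2+i\omega(t))\zeta+(a-K)\operatorname{Im}\zeta,$$

with measurable $a$ and $\omega\in[-1,1]$. Assumption 2 still holds with $K_*=a$. Start at $\varphi=0$. If $K\le k$, choose $a=k_M$, take $\omega=1$ for time $T/10$, and then take $\omega=-1$ until $\varphi=0$. If $K>k$, use the mirror image. Each cycle lasts at most $T/4$ and keeps $|a-K|\ge\theta/4$, so $\int\psi\gtrsim\theta T^2$ over the cycle. Every causal controller thus loses a decay rate of order at least $\theta T$.

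## VI. Discussion

For companion plants with bounded data, $\theta\le1\le\delta$ and small $\alpha/\theta$, the scan time of [1] can be raised from order $\alpha^2/(\delta\theta)$ to the order in (1), and no further. This is a statement about scaling. Our constants grow at least exponentially with $N$, and the analysis assumes exact measurement of the output derivatives.

Two questions remain open. The first concerns slow drift. For $\delta<1$, Theorem 1 applies with $\delta$ replaced by $1$, but it need not match Theorem 2. The second concerns a prescribed loop gain range. The cube root branch of (1) is forced by families whose loop gain range has order $\delta T$. We do not know whether, in every order $N$, the loss can be removed entirely when that range is much larger than $\delta T$.

## Appendix: Proof of Lemma 1

The proof uses the dominant term principle familiar from Newton polygons. Many alternations must occupy many scales around some point. On one of those scales a single Taylor term dominates, which prevents alternation.

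Suppose $m>10^{6N}$, and let $X_0=\{t_1,\dots,t_m\}$.

**Step 1** (Separated scales): Divide the convex hull of $X_j$ into ten equal intervals, and let $X_{j+1}$ be the part of $X_j$ in a most populated one. Then $X_{6N}$ has at least two points. Fix $t_*\in X_{6N}$.

For each $j\le6N$, choose a point of $X_j$ farthest from $t_*$. Its distance from $t_*$ lies between $\frac12\operatorname{diam}X_j$ and $\operatorname{diam}X_j$. At least $3N+1$ of these points lie on one side of $t_*$. Label their distances so that

$$0<R_0<\dots<R_{3N},\qquad R_{j+1}\ge5R_j.$$

**Step 2** (Approximation on every scale): Let

$$\Phi_0(t)=-\langle d,e^{Z(t-t_*)}\hat z(t_*)\rangle-\ell.$$

The operator $Z$ acts in dimension $N-1$. By the Cayley–Hamilton theorem, $\Phi_0$ solves a monic homogeneous linear equation of order $N$ with bounded constant coefficients. Let $p_0,\dots,p_{N-1}$ be its first Taylor coefficients at $t_*$, and put

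$$\mu(R)=\max_{k<N}|p_k|R^k.$$

This is positive, since $p_0=\Phi(t_*)\ne0$. Within distance $R\le\tau_0$ of $t_*$, the Taylor remainder is $O(R^N\max_k|p_k|)=O(R\mu(R))$.

Take $t\in X_0\setminus\{t_*\}$. Let $J$ be the interval between $t$ and $t_*$, and let $R$ be its length. The function $\hat\sigma$ vanishes at the left end of $J$. Gronwall's inequality and variation of constants give

$$\max_J|\hat\sigma|\lesssim R\max_J|\Phi|,\qquad\max_J|\Phi-\Phi_0|\lesssim R^2\max_J|\Phi|.$$

For small $\tau_0$, it follows that $\max_J|\Phi|\lesssim\mu(R)$, and then that

$$\Big|\Phi(t)-\sum_{k<N}p_k(t-t_*)^k\Big|\le\tfrac14\mu(R).\tag{19}$$

**Step 3** (A dominant term): The least index attaining $\mu(R)$ is nondecreasing in $R$ and takes at most $N$ values. Among the $N+1$ radii $R_0,R_3,\dots,R_{3N}$, two consecutive ones therefore have the same index $k$. Call them $R_j$ and $R_{j+3}$.

Let $R\in[R_{j+1},R_{j+2}]$. Comparing with $R_j$ for $i<k$ and with $R_{j+3}$ for $i>k$ gives

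$$|p_i|R^i\le5^{-|i-k|}|p_k|R^k.$$

So the terms with $i\ne k$ have total size at most $\mu(R)/2$.

By (19), $\Phi(t)$ has the sign of $p_k(t-t_*)^k$ at every point of $X_0$ on the chosen side whose distance from $t_*$ lies in $[R_{j+1},R_{j+2}]$. These points include two consecutive $t_i$. This contradicts the alternation of signs. ∎

## References

[1] G. Saha, R. Pasumarthy, and P. Khatavkar, "Towards analog memristive controllers," arXiv:1405.7677, 2014.

[2] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Autom. Control*, vol. 22, no. 2, 1977.

[3] S. Gutman, "Uncertain dynamical systems: A Lyapunov min-max approach," *IEEE Trans. Autom. Control*, vol. 24, no. 3, 1979.

[4] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, no. 5, 1981.

[5] M.-S. Chen, Y.-R. Hwang, and M. Tomizuka, "A state-dependent boundary layer design for sliding mode control," *IEEE Trans. Autom. Control*, vol. 47, no. 10, 2002.

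[6] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, no. 6, 1993.

[7] W.-C. Su, S. V. Drakunov, and Ü. Özgüner, "An $O(T^2)$ boundary layer in sliding mode for sampled-data systems," *IEEE Trans. Autom. Control*, vol. 45, no. 3, 2000.

[8] E. N. Barron, L. C. Evans, and R. Jensen, "Viscosity solutions of Isaacs' equations and differential games with Lipschitz controls," *J. Differential Equations*, vol. 53, 1984.

[9] P. Cannarsa and C. Mendico, "Rate of convergence for first-order singular perturbation problems: Hamilton-Jacobi-Isaacs equations and mean field games of acceleration," arXiv:2402.11521, 2024.
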